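\documentclass[10pt]{scrartcl}

\usepackage{amsmath, amssymb, amsthm, mathtools, fullpage}
\usepackage[neverdecrease]{paralist}
\usepackage[round]{natbib}

\newcommand*{\ppara}[1]{\noindent\textbf{\textsf{#1}}\,\,}
\newcommand*{\dhh}{d_{\textup{H}}}
\newcommand*{\rd}{\mathrm{d}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\UU}{\mathcal{U}}
\newcommand*{\Emu}{\mathbb{E}_{\mu_{0}}}
\newcommand*{\Enu}{\mathbb{E}_{\nu_{N}}}
\newcommand*{\muM}{\mu_{N}^{\textup{M}}}
\newcommand*{\muS}{\mu_{N}^{\textup{S}}}
\newcommand*{\ZS}{Z_{N}^{\textup{S}}}
\newcommand*{\norm}[1]{\Vert #1 \Vert}
\newcommand*{\bignorm}[1]{\bigl\Vert #1 \bigr\Vert}
\newcommand*{\abs}[1]{\vert #1 \vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of Hellinger stability for Bayesian inverse problems with random log-likelihoods}
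\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\ppara{Abstract:}
Lie, Sullivan and Teckentrup proved two theorems that control the Hellinger error of a Bayesian posterior when its log-likelihood is replaced by a random surrogate.
We derive both from one inequality, whose proof takes a few lines and never estimates the error in the normalisation constant.
The exponents are unchanged, the constants are smaller, and each theorem loses a hypothesis.
The same argument gives the bounds for random forward models without integrability assumptions, and gives the rate $N^{-1/2}$ for Gaussian random projections of the misfit, a case that the original paper left open.

\smallskip
\ppara{Keywords:} Bayesian inverse problem, Hellinger distance, random likelihood, surrogate model, randomised misfit.

\smallskip
\ppara{2020 Mathematics Subject Classification:} 62F15, 65C99, 65J22, 68W20.
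\end{abstract}

\section{Introduction}
\label{sec:introduction}

The likelihood in a Bayesian inverse problem is seldom evaluated exactly, and so one needs to know how errors in it affect the posterior $\mu$ \citep{Stuart2010}.
Emulators, sketches of the data and randomised solvers all replace the negative log-likelihood $\Phi$ by a random function $\Phi_N$.
Normalising $e^{-\Phi_N}$ gives the \emph{sample posterior} $\muS$, and normalising its mean gives the \emph{marginal posterior} $\muM$.

\citet{ST2018} analysed these measures for Gaussian process surrogates.
The main results of \citet[Theorems~3.1 and~3.2]{LST2018}, reviewed in \citet{LST2019}, cover general surrogates: they bound the Hellinger distances from $\mu$ to $\muM$ and to $\muS$ by mixed moments of $\Phi-\Phi_N$.
Following \citet{Stuart2010}, each of the two proofs splits the squared distance into a likelihood error and a normalisation error.
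This leaves four terms to estimate, and each normalisation term brings a hypothesis of its own.
The same splitting is used in later work, for example by \citet[Theorem~5]{Sprungk2020}, \citet{Garegnani2021} and \citet{RULT2026}.
Further variants are given by \citet{HSTZ2023} and \citet{CL2025}.

The earlier work closest to ours concerns deterministic unnormalised densities $f$ and $g$.
\citet[Proposition~4 and Theorem~1]{CD2022} and \citet[Lemma~43]{WG2025} first bound the difference between the square roots of the normalisation constants by $\norm{\sqrt f-\sqrt g}_{L^2}$, and then bound the Hellinger distance by the same norm; see also \citet[Lemma~3.11]{WZ2023}.
These estimates are relatives of the classical inequalities for normalised vectors \citep{DW1964}.
In particular, it is already known that a Hellinger bound need involve only one of the two normalisation constants, and the lemma of \citeauthor{WG2025} could replace our first step at the cost of a numerical factor.

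This paper makes two simplifications.
First, we neither split the distance nor compare the normalisation constants.
They enter the Hellinger distance only through their geometric mean, and replacing it by their arithmetic mean completes a square.
Second, we do not treat the two posteriors separately.
A sample posterior is the marginal posterior of a point mass, so one inequality serves for both, provided that it is stated before any exponents are chosen.
Each theorem then follows by H\"older's inequality.
The other ingredients are standard: the trapezoidal bound for a convex function, and the comparison of $(\sqrt f-\sqrt g)^2$ with $(f-g)^2/(f+g)$ \citep{LeCam1986}.
Versions of both, and the choice of H\"older exponents, are already in \citet{LST2018}.

Section~\ref{sec:setup} fixes notation.
Section~\ref{sec:general} states the two theorems, recovers their original forms, and treats random forward models.
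Section~\ref{sec:misfit} applies the sample bound to random projections.
The proofs, which use no result from the works cited, are collected in an appendix that follows the references.

\section{Setup and notation}
\label{sec:setup}

\subsection{Probability measures and mixed norms}

Let $(\UU,\mu_0)$ and $(\Omega,\nu_N)$ be probability spaces.
The first carries the unknown and its prior, and the second carries the randomness of the surrogate.
If probability measures $\pi_1,\pi_2$ on $\UU$ have $\mu_0$-densities $\rho_1,\rho_2$, then their Hellinger distance is given by
\begin{equation}
\label{eq:hellinger}
\dhh(\pi_1,\pi_2)^2 \coloneqq \tfrac12\,\Emu\bigl[(\sqrt{\rho_1}-\sqrt{\rho_2})^2\bigr] = 1-\Emu\bigl[\sqrt{\rho_1\rho_2}\,\bigr].
\end{equation}

All exponents lie in $[1,\infty]$, and $p'$ is the H\"older conjugate of $p$.
For a measurable function $X$ on $\Omega\times\UU$, write
\[
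\norm{X}_{p,q} \coloneqq \bignorm{\Enu[\abs{X}^p]^{1/p}}_{L^q_{\mu_0}},
\]
where an infinite exponent denotes an essential supremum.
These norms are non-decreasing in $p$ and in $q$, and $\norm{X^2}_{p,q}=\norm{X}_{2p,2q}^2$.
H\"older's inequality, applied in each variable, gives
\begin{equation}
\label{eq:holder}
\norm{XY}_{1,r}\le\norm{X}_{p,rq}\,\norm{Y}_{p',rq'}.
\end{equation}

\subsection{Exact and approximate posteriors}

Let $\Phi\colon\UU\to\R$ and $\Phi_N\colon\Omega\times\UU\to\R$ be measurable, and set
\[
Z\coloneqq\Emu[e^{-\Phi}],\qquad \ZS(\omega)\coloneqq\Emu[e^{-\Phi_N(\omega,\cdot)}].
\]
Both are strictly positive, and we assume that $Z<\infty$.
The exact, sample and marginal posteriors are defined by
\[
\frac{\rd\mu}{\rd\mu_0}\coloneqq\frac{e^{-\Phi}}{Z},\qquad
\frac{\rd\muS}{\rd\mu_0}\coloneqq\frac{e^{-\Phi_N}}{\ZS},\qquad
\frac{\rd\muM}{\rd\mu_0}\coloneqq\frac{\Enu[e^{-\Phi_N}]}{\Enu[\ZS]}.
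\]
We abbreviate
\[
W\coloneqq e^{-\Phi}+e^{-\Phi_N},\qquad \Delta\coloneqq\abs{\Phi-\Phi_N}.
\]
By Tonelli's theorem,
\begin{equation}
\label{eq:mass}
Z+\Enu[\ZS]=\norm{W}_{1,1}\le\norm{W}_{p,q}.
\end{equation}
Hence, if any mixed norm of $W$ is finite, then $\muM$ is well defined, and so is $\muS(\omega)$ for $\nu_N$-almost every $\omega$.

\section{Well-posedness with random likelihoods}
\label{sec:general}

\subsection{Random misfit models}

The next two theorems strengthen those with the same numbers in \citet{LST2018}.
They hold for each fixed $N$, so their constants are independent of $N$ whenever the assumed bounds are.

\begin{theorem}[Error of the marginal posterior]
\label{thm:marginal}
Let $p_1,p_2,p_3\in[1,\infty]$, and suppose that, for finite scalars $C_1$ and $C_2$,
\begin{compactenum}[(a)]
\item $\min\bigl\{\bignorm{\Enu[e^{-\Phi_N}]^{-1}}_{L^{p_1}_{\mu_0}},\,\norm{e^{\Phi}}_{L^{p_1}_{\mu_0}}\bigr\}\le C_1$;
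\item $\norm{e^{-\Phi}+e^{-\Phi_N}}_{p_2,\,2p_1'p_3}\le C_2$.
\end{compactenum}
Then
\begin{equation}
\label{eq:marginal}
\dhh(\mu,\muM)\le\frac{C_2}{2}\sqrt{\frac{C_1}{Z}}\;\norm{\Phi-\Phi_N}_{p_2',\,2p_1'p_3'}.
\end{equation}
\end{theorem}

\begin{theorem}[Mean-square error of the sample posterior]
\label{thm:sample}
Let $q_1,q_2\in[1,\infty]$, and suppose that $\norm{e^{-\Phi}+e^{-\Phi_N}}_{q_1,q_2}\le D<\infty$.
Then
\begin{equation}
\label{eq:sample}
\Enu\bigl[\dhh(\mu,\muS)^2\bigr]^{1/2}\le\frac12\sqrt{\frac{D}{Z}}\;\norm{\Phi-\Phi_N}_{2q_1',\,2q_2'}.
\end{equation}
\end{theorem}

Both are consequences of the following inequality, which involves no H\"older exponents.

\begin{lemma}
\label{lem:main}
If $\Enu[\ZS]<\infty$, then
\[
4Z\,\dhh(\mu,\muM)^2\le\Emu\biggl[\frac{\Enu[W\Delta]^2}{\Enu[W]}\biggr].
\]
\end{lemma}

The original theorems have further hypotheses and different prefactors.
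The next statement confirms that they are contained in the theorems above, explicit constants included.

\begin{corollary}[Theorems~3.1 and~3.2 of \citealp{LST2018}]
\label{cor:original}
\leavevmode
\begin{compactenum}[(i)]
\item Suppose that the hypotheses of Theorem~\ref{thm:marginal} hold and that $C_3^{-1}\le\Enu[\ZS]\le C_3$.
Then \eqref{eq:marginal} holds with the prefactor $\bigl(C_1/Z+C_3\max\{Z^{-3},C_3^3\}\bigr)C_2^2$.
\item Suppose that, for finite scalars $D_1$ and $D_2$,
\begin{equation}
\label{eq:original}
\bignorm{(e^{-\Phi/2}+e^{-\Phi_N/2})^2}_{q_1,q_2}\le D_1,\qquad
\bignorm{\ZS\max\{Z^{-3},(\ZS)^{-3}\}\,W^2}_{q_1,q_2}\le D_2.
\end{equation}
Then \eqref{eq:sample} holds with the prefactor $D_1+D_2$.
\end{compactenum}
\end{corollary}

The hypothesis involving $C_3$ is never used.
Also, either condition in \eqref{eq:original} suffices by itself for Theorem~\ref{thm:sample}.
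The first allows $D=D_1$, because $W\le(e^{-\Phi/2}+e^{-\Phi_N/2})^2$, and the proof of the corollary shows that the second allows $D=Z\sqrt{D_2}$.
Thus no negative moment of $\ZS$ is required.

\subsection{Random forward models in quadratic potentials}

Fix data $y\in\R^J$ and a symmetric positive-definite noise covariance $\Gamma$.
Given measurable forward models $G\colon\UU\to\R^J$ and $G_N\colon\Omega\times\UU\to\R^J$, consider
\begin{equation}
\label{eq:quadratic}
\Phi=\tfrac12\norm{\Gamma^{-1/2}(G-y)}^2,\qquad \Phi_N=\tfrac12\norm{\Gamma^{-1/2}(G_N-y)}^2,
\end{equation}
where the norm is Euclidean.
The square root of a Gaussian density is globally Lipschitz.
This standard fact can be inserted directly into the proof of Lemma~\ref{lem:main}, with the following result.

\begin{theorem}[Errors due to a random forward model]
\label{thm:forward}
For the potentials \eqref{eq:quadratic},
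\[
\max\Bigl\{\dhh(\mu,\muM)^2,\ \Enu\bigl[\dhh(\mu,\muS)^2\bigr]\Bigr\}
\le\frac{1}{2eZ}\,\Emu\Enu\bigl[\norm{\Gamma^{-1/2}(G-G_N)}^2\bigr].
\]
\end{theorem}

For all $r_1,r_2\ge1$, the right-hand side is at most
\[
\frac{\norm{\Gamma^{-1}}_{\textup{op}}}{2eZ}\,\bignorm{\Enu[\norm{G-G_N}^{2r_1}]^{1/r_1}}_{L^{r_2}_{\mu_0}}.
\]
Theorem~3.9 of \citet{LST2018}, and Theorem~5.6 there on randomised ODE solvers, assert bounds of this form for particular exponents.
These bounds therefore hold without the exponential integrability and compactness assumed in those theorems.

\section{Application: randomised misfit models}
\label{sec:misfit}

Keep $\Phi$ as in \eqref{eq:quadratic}, and write $v(u)\coloneqq\Gamma^{-1/2}(G(u)-y)$.
The randomised misfit studied by \citet{LMBN2017} is
\[
\Phi_N(u)\coloneqq\frac{1}{2N}\sum_{i=1}^N\langle\sigma^{(i)},v(u)\rangle^2,
\]
where $\sigma^{(1)},\dots,\sigma^{(N)}$ are independent copies of a random vector $\sigma$ in $\R^J$, with joint law $\nu_N$.
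For sparse, bounded $\sigma$, \citet[Proposition~4.1]{LST2018} obtained the Hellinger rate $N^{-1/2}$.
They used boundedness to check the second condition in \eqref{eq:original}, and asked in their Remark~4.2 what happens for Gaussian $\sigma$.
The total variation bound of \citet[Theorem~8]{Sprungk2020} implies convergence in that case, but passing from total variation to Hellinger distance gives only the rate $N^{-1/4}$.
Theorem~\ref{thm:sample} gives the full rate.

\begin{proposition}
\label{prop:misfit}
Suppose that $\Phi\in L^2_{\mu_0}$, and that the entries of $\sigma$ are independent and identically distributed with mean $0$, variance $1$ and fourth moment $m_4<\infty$.
Then, with $\kappa\coloneqq\max\{2,m_4-1\}$,
\[
\Enu\bigl[\dhh(\mu,\muS)^2\bigr]^{1/2}\le\sqrt{\frac{\kappa}{2ZN}}\;\norm{\Phi}_{L^2_{\mu_0}}.
\]
\end{proposition}

For standard Gaussian entries, $\kappa=2$.
The data dimension $J$ affects the bound only through $\Phi$ and $Z$.

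\section{Concluding remarks}

The stability theorems for the marginal and sample posteriors are two applications of H\"older's inequality to Lemma~\ref{lem:main}.
The separate hypotheses on $\ZS$ in their original statements were needed only to control a normalisation error, and that term does not arise here.
The exact normalisation constant remains in the bounds, through the factor $Z^{-1/2}$.
The sensitivity of posteriors for small $Z$ is discussed by \citet{Sprungk2020} and \citet{CL2025}.

\section*{Appendix: Proofs of Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The first three proofs form the complete argument for the two main theorems.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $f\coloneqq e^{-\Phi}$, $g\coloneqq\Enu[e^{-\Phi_N}]$ and $\tilde Z\coloneqq\Emu[g]=\Enu[\ZS]$.
By \eqref{eq:hellinger} and the inequality $\sqrt{Z\tilde Z}\le(Z+\tilde Z)/2$,
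\begin{equation}
\label{eq:amgm}
\dhh(\mu,\muM)^2
=1-\frac{\Emu[\sqrt{fg}\,]}{\sqrt{Z\tilde Z}}
\le1-\frac{2\,\Emu[\sqrt{fg}\,]}{Z+\tilde Z}
=\frac{\Emu[(\sqrt f-\sqrt g)^2]}{Z+\tilde Z}.
\end{equation}
The trapezoidal rule overestimates the integral of the convex function $e^{-t}$ between $\Phi$ and $\Phi_N$, so $\abs{e^{-\Phi}-e^{-\Phi_N}}\le\frac12W\Delta$.
Hence $\abs{f-g}\le\frac12\Enu[W\Delta]$, while $f+g=\Enu[W]$.
Therefore, $\mu_0$-almost everywhere,
\[
(\sqrt f-\sqrt g)^2\le\frac{(f-g)^2}{f+g}\le\frac{\Enu[W\Delta]^2}{4\,\Enu[W]}.
\]
Insert this into \eqref{eq:amgm} and use $Z+\tilde Z\ge Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
Lemma~\ref{lem:main} applies, by (b) and \eqref{eq:mass}.
Since $\Enu[W]$ dominates both $e^{-\Phi}$ and $\Enu[e^{-\Phi_N}]$, hypothesis (a) gives $\norm{1/\Enu[W]}_{L^{p_1}_{\mu_0}}\le C_1$.
By H\"older's inequality, followed by \eqref{eq:holder} and (b),
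\[
4Z\,\dhh(\mu,\muM)^2\le C_1\norm{W\Delta}_{1,\,2p_1'}^2\le C_1C_2^2\,\norm{\Delta}_{p_2',\,2p_1'p_3'}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
By \eqref{eq:mass}, $\ZS(\omega)<\infty$ for $\nu_N$-almost every $\omega$.
For such $\omega$, Lemma~\ref{lem:main} with the point mass $\delta_\omega$ in place of $\nu_N$ reads $4Z\,\dhh(\mu,\muS(\omega))^2\le\Emu[(W\Delta^2)(\omega,\cdot)]$.
Integrating over $\omega$, and using Tonelli's theorem and \eqref{eq:holder}, we obtain
\[
4Z\,\Enu\bigl[\dhh(\mu,\muS)^2\bigr]\le\norm{W\Delta^2}_{1,1}\le D\,\norm{\Delta}_{2q_1',\,2q_2'}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
(i) The Cauchy--Schwarz inequality gives $1\le\Emu\bigl[1/\Enu[W]\bigr]\,\norm{W}_{1,1}\le C_1C_2$, and \eqref{eq:mass} gives $Z\le C_2$.
Thus $x\coloneqq C_1C_2^2/Z\ge1$.
The prefactor in \eqref{eq:marginal} is $\frac12\sqrt x\le x$, and the stated prefactor is at least $x$.

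(ii) For every $z>0$ we have $z\max\{Z^{-3},z^{-3}\}\ge Z^{-2}$: use the first entry if $z\ge Z$, and the second otherwise.
Hence, by \eqref{eq:original} and \eqref{eq:mass},
\[
D_2\ge Z^{-2}\norm{W^2}_{q_1,q_2}\ge Z^{-2}\norm{W}_{q_1,q_2}^2\ge1.
\]
So Theorem~\ref{thm:sample} applies with $D=Z\sqrt{D_2}$, and its prefactor is $\frac12D_2^{1/4}\le D_1+D_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Here $W\le2$, so all the posteriors are well defined.
The gradient of $x\mapsto e^{-\norm{x}^2/4}$ has norm $\frac12\norm{x}e^{-\norm{x}^2/4}\le(2e)^{-1/2}$.
Let $f$ and $g$ be as in the proof of Lemma~\ref{lem:main}.
Jensen's inequality for the convex function $t\mapsto(\sqrt f-\sqrt t)^2$, followed by the gradient bound, yields
\[
(\sqrt f-\sqrt g)^2\le\Enu\bigl[(e^{-\Phi/2}-e^{-\Phi_N/2})^2\bigr]\le\frac{1}{2e}\,\Enu\bigl[\norm{\Gamma^{-1/2}(G-G_N)}^2\bigr].
\]
Inserting this into \eqref{eq:amgm} proves the bound for $\muM$.
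For $\muS$, apply that bound with $\delta_\omega$ in place of $\nu_N$ and integrate over $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:misfit}]
For fixed $v\in\R^J$, expanding and using independence gives
\[
\mathbb{E}\bigl[\langle\sigma,v\rangle^2\bigr]=\norm{v}^2,\qquad
\mathbb{E}\bigl[\langle\sigma,v\rangle^4\bigr]=3\norm{v}^4+(m_4-3)\sum_{j=1}^Jv_j^4\le(\kappa+1)\norm{v}^4.
\]
Thus $\Phi_N(u)$ is an average of $N$ independent variables with mean $\Phi(u)$ and variance at most $\kappa\Phi(u)^2$.
It follows that $\norm{\Delta}_{2,2}^2\le\kappa N^{-1}\norm{\Phi}_{L^2_{\mu_0}}^2$.
Both potentials are non-negative, so Theorem~\ref{thm:sample} applies with $q_1=q_2=\infty$ and $D=2$, and gives the claim.
\end{proof}

\end{document}
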